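# Global Convergence of Over-Parameterized EM without Separation: Tied Means and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Known global guarantees for Expectation-Maximization (EM) on high-dimensional mixtures of $m\ge3$ Gaussians require well-separated means. We show that separation can be dropped if the redundant components are tied together. In our model the fitted means are the image of a fixed grid in $\mathbb R^{m+1}$ under one trainable orthonormal frame, and the weights are lightly regularized.

For every mixture of $m$ identity-covariance Gaussians in $\mathbb R^d$, the empirical likelihood of this model has no spurious local maxima. For fixed $m$ and a fixed bound on the means, a sample size $N$ nearly linear in $d$ suffices. Nothing is assumed about separation, minimum weight or linear independence.

As a consequence, gradient EM converges globally from almost every initialization. With occasional tiny random perturbations it succeeds from every initialization, in polynomial time for each fixed $m$. For bounded means the exact M-step may be used, and the Kullback–Leibler error is $\widetilde O(d/N)$, which is minimax optimal up to logarithms.

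## 1 Introduction

We observe $N$ independent samples from the Gaussian mixture model (GMM)
$$
p_*(x)=\sum_{j=1}^m\pi_j^*\,\phi(\mu_j^*;x),\qquad x\in\mathbb R^d,
$$
where $\phi(\mu;\cdot)$ is the density of $\mathcal N(\mu,I_d)$. The question is whether likelihood ascent can find $p_*$ without a good starting point.

**EM and gradient EM.** EM (Dempster et al., 1977) fits a mixture $p=\sum_{i=1}^n\pi_i\phi(\mu_i;\cdot)$. The E-step computes the membership weights $\psi_i(x)=\pi_i\phi(\mu_i;x)/p(x)$. The M-step maximizes the resulting expected complete log-likelihood $Q$. Gradient EM takes a gradient step on $Q$ instead.

**Exact-parameterized GMM.** When $n=m\ge3$, the likelihood can have bad local maxima that attract randomly initialized EM (Jin et al., 2016).

**Over-parameterized GMM.** It has been conjectured that taking $n>m$ restores global convergence (Chen et al., 2024; Zhou et al., 2025). Zhou et al. (2025) proved this for gradient EM when the true means are $\Omega(\sqrt{dn})$ apart. Zhang et al. (2026) then showed that moderately over-parameterized gradient EM can need exponential time at separation $d^{1/2-c}$. These results do not cover overlapping components, where clustering is impossible and the likelihood is most needed.

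**Tied over-parameterization.** We keep the alternating scheme of Zhou et al. (2025), a near-optimal weight step followed by a mean step, and change the parameterization. The $m$ true means lie in an $m$-dimensional subspace, so we set
$$
\mu_i=W\omega_i,\qquad W\in\mathbb R^{d\times(m+1)},\qquad W^\top W=I,
$$
where $\omega_1,\dots,\omega_n$ form a fixed grid in $\mathbb R^{m+1}$. The model has many redundant components and one redundant dimension. The proof uses both.

**Theorem 1 (informal).** *Fix $m$, and let $p_*$ be any $m$-GMM whose means have norm at most $R$.*

1. *From any initialization, perturbed gradient EM with tied means reaches KL error $\varepsilon$ using time and samples polynomial in $d$, $R$ and $1/\varepsilon$. The number of components does not depend on $d$.*
2. *For fixed $R$ and a finer grid, both gradient EM and EM with the exact M-step, perturbed in the same way, reach error $\widetilde O(d/N)$ in polynomial time.*
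3. *The same error bounds hold at every local maximum of the regularized empirical likelihood.*

**Main contributions.**

- We prove global convergence for arbitrary $m$-GMMs with resources polynomial in the dimension. We know of no earlier guarantee of this kind for an EM algorithm with $m\ge3$.
- We show that local search alone reaches the minimax rate up to logarithms. It uses one fixed sample, with no spectral initialization, moment estimation or restarts.
- We introduce a curvature argument. Every frame contains a direction that sees only noise. Rotating it toward any missed signal gives positive curvature, down to the statistical error.

| Paper | Setting | Separation | Guarantee |
|---|---|---|---|
| Wu and Zhou (2021) | symmetric, $m=2$ | none | global, near-minimax |
| Kwon and Caramanis (2020) | any $m$ | $\sqrt{\log m}$ | local |
| Zhou et al. (2025) | any $m$, free means | $\sqrt{dn}$ | global, polynomial samples |
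| Zhang et al. (2026) | $m\ge3$, free means | $d^{1/2-c}$ | failure |
| Balanov and Bendory (2026) | any $m$, $d=1$ | none | global, population |
| **This work** | any $m$ and $d$, tied means | **none** | **global; near-minimax for bounded means** |

The improvement has a price. Our number of components is exponential in $m$, whereas Zhou et al. need only $O(m\log m)$ for balanced weights. We also do not prove the conjecture for free means.

### 1.1 Related works

**EM for learning GMMs.** Balakrishnan et al. (2017) developed the local theory. Global results for two components are due to Xu et al. (2016), Daskalakis et al. (2017) and Wu and Zhou (2021). Balanov and Bendory (2026) treat all univariate mixtures at the population level. They also show that, for free means, escaping a saddle can take exponentially many iterations and samples.

**Other methods.** For fixed $m$ and $R$, Doss et al. (2023) proved that the minimax Hellinger risk has order $\min\{1,\sqrt{d/N}\}$. Their efficient estimator, which fits a mixture in a principal subspace, has the bound $(d/N)^{1/4}$. He and Cheng (2026) reached the sharp rate in polynomial time with a proper moment estimator. Thus the rate itself is known, and our contribution is that likelihood ascent attains it up to logarithms. Like He and Cheng, we treat separately the error terms that involve one missed direction and those that involve two.

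**Sources of the techniques.** Means tied to a latent grid appear in Bishop et al. (1998), low-rank means in Hastie and Tibshirani (1996), and convex weight fitting on a grid in Koenker and Mizera (2014). Optimizing a subspace around a nonparametric fit goes back to projection pursuit (Friedman et al., 1984). Bietti et al. (2023) analyze the population flow of such a scheme for multi-index regression. The spare dimension is inspired by Burer and Monteiro (2003). Our saddle-escape argument adapts Jin et al. (2017) to the generalized power method of Journée et al. (2010).

## 2 Preliminaries

**Notation.** Put $k=m+1$. We assume $d\ge k$, appending independent standard normal coordinates if necessary. Matrix norms are Frobenius norms. Let
$$
\mathcal M=\{W\in\mathbb R^{d\times k}:W^\top W=I\},\qquad \operatorname{polar}(X)=X(X^\top X)^{-1/2}.
$$
The tangent projection at $W$ is $\Pi_WX=X-W\operatorname{sym}(W^\top X)$, and the Riemannian Hessian is
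$$
\operatorname{Hess}F(W)[H]=\Pi_W\big(\nabla^2F(W)[H]-H\operatorname{sym}(W^\top\nabla F(W))\big).\tag{1}
$$
We write $\mathbb E$ for expectation under $p_*$, $\|\cdot\|_2$ for the $L^2(p_*)$ norm, and $\widehat{\mathbb E}$ for the average over the samples $x_1,\dots,x_N$. The statistical scale is
$$
\alpha^2=\frac{(d+\log^kN)\log^2N}{N}.
$$

**Assumption 1.** $\|\mu_j^*\|\le R$ for all $j$, where $R\ge1$ is known.

This is the only assumption on $p_*$. We use three kinds of constants, which may change from line to line:

- $C$ is absolute.
- $A$ has the form $(2R)^{c(m)}$, so it is polynomial in $R$.
- $B$ depends only on $m$ and $R$.

**Model and loss.** Divide $\Omega=[-2R,2R]^k$ into $n=J^k$ equal cubes with centers $\omega_i$. We identify a weight vector with a measure on this grid. For a probability measure $\rho$ on $\Omega$, set
$$
\varphi_y(\omega)=e^{\langle\omega,y\rangle-\|\omega\|^2/2},\qquad \Lambda_\rho(y)=\log\int\varphi_y\,d\rho .
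$$
For $W\in\mathcal M$, the fitted density and its loss are
$$
p_{W,\rho}(x)=\int\phi(W\omega;x)\,d\rho(\omega)=\phi(0;x)\,e^{\Lambda_\rho(W^\top x)},\qquad \mathcal L(W,\rho)=\mathrm{KL}(p_*\|p_{W,\rho}).
$$

**Algorithmic setup.** We give the weights a floor $\kappa\in(0,1/2]$ by writing $\pi_i=(1-\kappa)\nu_i+\kappa/n$, with $\nu$ in the simplex. The objective and its profile are
$$
\mathcal J(W,\nu)=\widehat{\mathbb E}\,\Lambda_\pi(W^\top x)-\frac1N\sum_i\nu_i\log(n\nu_i),\qquad F(W)=\max_\nu\mathcal J(W,\nu).
$$
On $\mathcal M$, the first term is the log-likelihood up to a constant. The maximization over $\nu$ is strictly concave. Its solution is denoted $\nu(W)$, and the corresponding weights are $\pi(W)$.

> **Algorithm 1: EM with tied means and near-optimal weight updates**
>
> Start from any $W\in\mathcal M$. For $t=0,\dots,T-1$:
>
> 1. If $T_0$ divides $t$, set $W\leftarrow\operatorname{polar}(W+\sigma\Xi)$, with $\Xi$ uniform on the unit sphere of $\mathbb R^{d\times k}$.
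> 2. Find $\nu$ with $\mathcal J(W,\nu)\ge F(W)-\varepsilon_\pi$.
> 3. E-step: compute $G=\widehat{\mathbb E}\sum_i\psi_i(x)\,x\,\omega_i^\top$.
> 4. M-step: set $W\leftarrow\operatorname{polar}(G+W/\eta)$.
>
> Output the pair from line 2 with the largest value of $\mathcal J$.

For $W'\in\mathcal M$ we have $\|W'\omega_i\|=\|\omega_i\|$, so $Q(W')=\langle G,W'\rangle+\text{const}$. A finite $\eta$ therefore gives projected gradient EM. The choice $\eta=\infty$ gives the exact M-step, and lines 2–4 then form an ECME iteration (Liu and Rubin, 1994).

Unless stated otherwise, we use the schedule
$$
T_0=N^{C_1},\qquad\sigma=N^{-C_2},\qquad T=T_0\sigma^{-2},\qquad\varepsilon_\pi=\sigma^4 .
$$
The absolute integers $C_1,C_2$ are fixed in Appendix F, and $C_0$ below is fixed in Appendix D. Line 2 is a concave program in $n$ variables, so the arithmetic cost is polynomial in $n$ and $N$.

## 3 Main result

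**Theorem 2 (Main result).** *Under Assumption 1 there is $A=(2R)^{c(m)}$ with the following property. Given $\varepsilon\in(0,1)$, set*
$$
\kappa=\varepsilon/A,\qquad J=\lceil A/\varepsilon\rceil,\qquad\eta=1/A,
$$
*and suppose $\alpha\le\varepsilon^2/A^2$. From every initialization, Algorithm 1 outputs a mixture with $\mathcal L\le\varepsilon$ with probability at least $1-2/N$.*

For fixed $m$, it thus suffices to use $n=\lceil A/\varepsilon\rceil^{m+1}$ components and $\widetilde O(A^4d/\varepsilon^4)$ samples. The dependence on $R$ is polynomial, so the theorem also covers well-separated mixtures, including the hard instances of Zhang et al. (2026). Its proof uses only that the true means span at most $m$ dimensions. Their number is irrelevant.

**Sample complexity.** With a finer grid, the same algorithm is statistically near-optimal.

**Theorem 3 (Near-minimax rate).** *Under Assumption 1 there is $B=B(m,R)$ with the following property. Suppose $\alpha\le1/B$. Set $\kappa=\alpha$ and $J=N^{C_0}$, and take any $\eta\in[1/N,\infty]$. From every initialization, with probability at least $1-2/N$, the output of Algorithm 1 satisfies*
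$$
\mathcal L\le B\,\frac{(d+\log^{m+1}N)\log^2N}{N}.
$$

The cost is $N^{O(m)}$. Since KL divergence dominates squared Hellinger distance, Theorem 1.2 of Doss et al. (2023) shows that only the logarithms can be improved for fixed $m$ and $R$.

**Landscape.** Both results rest on the geometry of $F$. Call $W\in\mathcal M$ *stable* if $\operatorname{Hess}F(W)\preceq\alpha^2I$. The gradient is not required to be small.

**Theorem 4 (No spurious local maxima).** *Suppose $\alpha\le1/A$ and $A\le J\le N^{C_0}$. With probability at least $1-1/N$, every stable $W$ satisfies*

*(a) $\mathcal L(W,\pi(W))\le A(\kappa+1/J+\alpha/\kappa)$;*

*(b) $\mathcal L(W,\pi(W))\le B\alpha^2$, if $\kappa=\alpha$ and $J=N^{C_0}$.*

The theorem applies to every joint local maximum $(W,\nu)$ of $\mathcal J$. Concavity gives $\nu=\nu(W)$, and continuity of $\nu(\cdot)$ then makes $W$ a local maximum of $F$.

With a small step size, the perturbations are needed only to bound the running time.

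**Corollary 5 (Random initialization).** *Take $N,\kappa,J$ as in Theorem 2 or 3, with $\sigma=\varepsilon_\pi=0$ and $0<\eta\le N^{-C}$. Initialize $W$ uniformly on $\mathcal M$ and iterate indefinitely. With probability at least $1-1/N$, the iterates converge and their limit satisfies the error bound of that theorem.*

## 4 Proof sketch: 2-stage analysis

Write $x=\theta+z$, where $\theta$ is the true mean and $z\sim\mathcal N(0,I_d)$. For a frame $W$, put
$$
y=W^\top x,\qquad\theta_\perp=(I-WW^\top)\theta,\qquad u_j=W^\top\mu_j^*,\qquad\rho_W^*=\sum_j\pi_j^*\delta_{u_j}.
$$
Let $q_\rho$ be the density of $\rho*\mathcal N(0,I_k)$. Then $y$ has density $q_*=q_{\rho_W^*}$. With $D_W(\rho)=\mathrm{KL}(q_*\|q_\rho)$, the chain rule gives
$$
\mathcal L(W,\rho)=D_W(\rho)+\mathcal R(W).\tag{2}
$$
Here $\mathcal R(W)$ is the expected KL divergence of the remaining coordinates of $x$, given $y$, from a standard Gaussian. The weight step makes $D_W$ small for every frame. The task is to control $\mathcal R(W)$.

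### 4.1 Key challenges in analysis

**Challenge 1: There are no clusters.** Distant parameter vectors can define almost the same density. We cannot assign fitted components to true ones and track their distances.

**Challenge 2: Missed directions are nearly invisible.** If the frame is almost orthogonal to a signal direction, sampling noise can dominate the corresponding gradient.

**Challenge 3: A principal subspace is too coarse.** Second moments can leave missed variance $\mathbb E\|\theta_\perp\|^2$ of order $\sqrt{d/N}$. This bounds the loss only by the same order, whereas the target is $d/N$.

The lemmas below hold on the uniform concentration event of Lemma A.1.

### 4.2 Global convergence analysis

Since $k>m$, there is a unit vector $e\in\mathbb R^k$ such that $We$ is orthogonal to every true mean. We call $e$ a *spare direction*. For a unit vector $v\perp\operatorname{span}W$, rotate $We$ toward $v$:
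$$
W_\tau=W+\big((\cos\tau-1)We+(\sin\tau)\,v\big)e^\top.\tag{3}
$$
With the weights held fixed, the population curvature along this path is
$$
\mathbb E\big[\langle v,\theta\rangle^2\cdot(\text{model posterior variance of }\langle e,\omega\rangle)\big].
$$
The weight floor keeps the posterior variance away from zero. Any substantial missed variance therefore produces positive curvature.

**Lemma 6.** *Every stable $W$ satisfies $\mathbb E\|\theta_\perp\|^2\le A\alpha/\kappa$.*

### 4.3 Local convergence analysis

Once the missed variance is of order $\alpha$, the remaining loss is governed by the regression function $\mathbb E[\theta_\perp\mid y]$. To detect it, we combine (3) with a shear of the fitted mixing measure along $e$. The grid cannot move, but a fine grid can imitate the shear by changing its weights. The Hessian of the profile $F$ registers this change.

**Lemma 7.** *If $\kappa=\alpha$ and $J=N^{C_0}$, every stable $W$ satisfies*
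$$
\mathbb E\|\theta_\perp\|^2\le B\alpha,\qquad\mathbb E\big\|\mathbb E[\theta_\perp\mid y]\big\|^2\le B\alpha^2 .
$$

Finally, the derivatives of $F$ have polynomial bounds that do not depend on $n$. This yields a hitting-time bound.

**Lemma 8.** *In the setting of Theorem 2 or 3, with probability at least $1-1/N$ over the perturbations, line 1 of Algorithm 1 is applied at least once to a stable frame.*

## 5 Identifiability in the over-parameterized regime

The shear must be defined on the fitted measure, while the missed coordinates belong to the true atoms. Without separation, no sufficiently accurate matching between the two need exist. The following theorem replaces such a matching.

**Theorem 9 (Identifiability).** *Let $\rho$ be a probability measure on $\Omega$ with $D_W(\rho)\le B\alpha^2$. Let $\rho_1\le\rho$ be a nonnegative measure of mass at least $1-\alpha$. After enlarging $B$, the following hold.*

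*(i) For every smooth $f$,*
$$
\Big|\int f\,d(\rho-\rho_W^*)\Big|\le B\alpha\|f\|_{C^{2m}(\Omega)}.
$$

*(ii) Suppose $\sum_j\pi_j^*c_j^2\le B\alpha$. There is a polynomial $P$ of degree less than $m$, with coefficients bounded by $B$, such that $\int P^2d\rho_1\le B\alpha$ and, for every smooth $f$,*
$$
\Big|\int Pf\,d\rho_1-\sum_j\pi_j^*c_jf(u_j)\Big|\le B\alpha\|f\|_{C^m(\Omega)}.
$$

Part (ii) transfers a function of size $\sqrt\alpha$ with error only $\alpha$. Its constants stay bounded when atoms collide or weights vanish. The proof combines ridge regression with the interpolation scheme of Kergin (1980). Using interpolation to compare mixing measures follows Wu and Yang (2020).

## 6 Conclusion

Tied over-parameterization removes the spurious local maxima of the regularized likelihood for every Gaussian location mixture. EM then converges globally without separation and, for bounded means, nearly attains the minimax rate. We have not optimized the polynomial exponents, and the output has more than $m$ components. Reducing the exponential dependence on $m$ and obtaining comparable polynomial guarantees for free means are natural next problems.

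---

## Appendix A. Additional background and preliminaries

Throughout, $\alpha\le1/A$ and $A\le J\le N^{C_0}$ for a sufficiently large $A$. In particular,
$$
N\ge A,\qquad d\le N,\qquad\alpha^2\ge1/N,\qquad\log n\le\min\{A\log N,N\}.
$$

**The residual loss.** Given $y$, the remaining coordinates of $x$ form a Gaussian mixture with means $\theta_\perp$. Convexity of KL gives
$$
\mathcal R(W)\le\tfrac12\mathbb E\|\theta_\perp\|^2.\tag{A.1}
$$
The conditional $\chi^2$-divergence from a standard Gaussian is $\mathbb E[e^{\langle\theta_\perp,\theta'_\perp\rangle}\mid y]-1$, where $\theta'$ is a conditionally independent copy of $\theta$. Since $\mathrm{KL}\le\chi^2$ and $e^t-1\le t+e^{R^2}t^2$ for $|t|\le R^2$,
$$
\mathcal R(W)\le\mathbb E\big\|\mathbb E[\theta_\perp\mid y]\big\|^2+e^{R^2}\,\mathbb E\big(\mathbb E[\|\theta_\perp\|^2\mid y]\big)^2.\tag{A.2}
$$

**Rounding.** Let $h=4R\sqrt k/J$ be the cell diameter. If $\rho$ and $\rho'$ give each cell the same mass, then
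$$
|\Lambda_\rho(y)-\Lambda_{\rho'}(y)|\le h(\|y\|+2R\sqrt k),\tag{A.3}
$$
because the right side bounds the oscillation of $\log\varphi_y$ on a cell.

**Curvature integrands.** We allow a measure $\rho$ on $\Omega$ to carry a mark $\iota\in\{0,1\}$. Write $\mathsf E_y$, $\mathsf V_y$ and $\mathsf{Cov}_y$ for mean, variance and covariance under the model posterior, which is proportional to $\varphi_y\,d\rho$. An *admissible field* is a function
$$
\chi=\iota\,\zeta(\omega)P(\omega),\qquad\zeta(\omega)=\prod_{l=1}^k\Big(1-\frac{\omega_l^2}{4R^2}\Big),
$$
where $P$ has degree less than $k$ and coefficients in $[-1,1]$.

For a unit vector $e$ and $\|v\|\le1$, put $\omega_e=\langle e,\omega\rangle$, $y_e=\langle e,y\rangle$, $s=\langle v,x\rangle$ and
$$
g_\chi(x)=\mathsf V_y\big[s\omega_e+\chi(y_e-\omega_e)\big]+\mathsf E_y\big[-y_e\omega_e+2s\chi-\chi^2\big].
$$
Along (3) we have $W_\tau^\top x=y+((\cos\tau-1)y_e+s\sin\tau)e$. Differentiating twice gives
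$$
g_\chi(x)=\frac{d^2}{d\tau^2}\Big|_{\tau=0}\log\int\varphi_{W_\tau^\top x}(\omega+\tau\chi e)\,d\rho.\tag{A.4}
$$
Stein's identity gives, for every unit $e$,
$$
\mathbb E\big[y_e\mathsf E_y\omega_e\big]=\mathbb E\,\mathsf V_y[\omega_e]+\mathbb E\big[\langle We,\theta\rangle\,\mathsf E_y\omega_e\big].\tag{A.5}
$$

Let $\mathcal G$ consist of all functions $\Lambda_\rho(W^\top x)-\Lambda_{\rho'}(W'^\top x)$ and all functions $g_\chi$, as all their parameters vary. Taking $v=0$ and $\chi=0$ shows that $-y_e\mathsf E_y\omega_e\in\mathcal G$.

**Lemma A.1 (Uniform empirical event).** *With probability at least $1-1/N$, we have $\max_a\|x_a\|\le N$ and*
$$
|(\widehat{\mathbb E}-\mathbb E)g|\le A\Big(\frac{\alpha\|g\|_2}{\sqrt{\log N}}+\alpha^2\Big)\qquad\text{for all }g\in\mathcal G.\tag{A.6}
$$
*On this event, every $g$ of the form $\log(p_*/p_{W,\rho})$ or $\log(q_*/q_\rho)(y)$ satisfies*
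$$
\tfrac12\mathbb Eg-A\alpha^2\le\widehat{\mathbb E}g\le\tfrac32\mathbb Eg+A\alpha^2.\tag{A.7}
$$

The proof is in Appendix G. We work on this event from now on.

**Lemma A.2 (Fit within a frame).** *For every $W\in\mathcal M$,*
$$
D_W(\pi(W))\le\min\big\{A(\kappa+J^{-1}+\alpha^2),\ B(\kappa^2+J^{-1}+\alpha^2)\big\}.
$$

*Proof.* Let $\upsilon$ be uniform on $\Omega$, and put $\rho^\circ=(1-\kappa)\rho_W^*+\kappa\upsilon$. Rounding $\rho^\circ$ to the grid gives feasible weights. The entropy penalty always lies in $[0,(\log n)/N]$. Optimality, (A.7) and (A.3) therefore give
$$
D_W(\pi(W))\le3D_W(\rho^\circ)+A(J^{-1}+\alpha^2).
$$
Since $q_{\rho^\circ}\ge(1-\kappa)q_*$, we have $D_W(\rho^\circ)\le2\kappa$. Bounding KL by $\chi^2$ also gives
$$
D_W(\rho^\circ)\le2\kappa^2\,\mathbb E(q_\upsilon/q_*-1)^2\le B\kappa^2,
$$
because $q_\upsilon/q_*\le e^{B(1+\|y\|)}$. ∎

**Lemma A.3 (Posterior variance).** *Suppose $\rho$ dominates $\kappa$ times the uniform distribution on the grid or on $\Omega$. Then $\mathbb E[\mathsf V_y[\omega_e]\mid\theta]\ge\kappa/A$ for every unit $e$.*

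*Proof.* Let $u=W^\top\theta$. With conditional probability at least $1/A$, we have $\|y-u\|\le1$. The posterior density with respect to $\rho$ is at least $e^{-\|y-\omega\|^2/2}$, so it is then at least $e^{-2}$ on the unit ball around $u$.

The two balls of radius $1/4$ centered at $u\pm e/2$ lie in this unit ball and in $\Omega$. Since $J\ge A$, each has posterior mass at least $\kappa/A$. The values of $\omega_e$ on the two balls differ by at least $1/2$, which gives the bound. ∎

## Appendix B. Robust identifiability

**Lemma B.1 (Interpolation).** *Let $a_1,\dots,a_L\in\Omega$, with $L\le2m$ and repetitions allowed. Every smooth $f$ has an interpolating polynomial $If$ of degree less than $L$, with coefficients bounded by $B\|f\|_{C^L}$, such that*
$$
|f(\omega)-If(\omega)|\le B\|f\|_{C^L}\prod_{j=1}^L\|\omega-a_j\|\qquad(\omega\in\Omega).
$$

*Proof.* For $L=0$ take $If=0$. For $L\ge1$, write
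$$
f(\omega)=f(a_1)+\sum_l(\omega-a_1)_lf_l(\omega),\qquad f_l(\omega)=\int_0^1\partial_lf(a_1+t(\omega-a_1))\,dt.
$$
We have $\|f_l\|_{C^{L-1}}\le\|f\|_{C^L}$. Apply the induction hypothesis to each $f_l$ with nodes $a_2,\dots,a_L$. ∎

**Proof of Theorem 9.**

*Step 1: polynomials.* Let $f$ have degree at most $2m$ and coefficients bounded by $B$. Replacing monomials by Hermite polynomials gives a polynomial $\tilde f$ whose mean under $\mathcal N(\omega,I_k)$ is $f(\omega)$. By Cauchy–Schwarz,
$$
\Big|\int f\,d(\rho-\rho_W^*)\Big|\le\Big(\int(\sqrt{q_\rho}-\sqrt{q_*})^2\Big)^{1/2}\Big(2\int\tilde f^2(q_\rho+q_*)\Big)^{1/2}\le B\alpha.\tag{B.1}
$$
The final bound also holds for $\rho_1$, because $\rho-\rho_1$ has mass at most $\alpha$. The polynomial $Z(\omega)=\prod_j\|\omega-u_j\|^2$ vanishes at the true atoms, so $\int Z\,d\rho\le B\alpha$.

*Step 2: part (i).* Apply Lemma B.1 with each $u_j$ listed twice. The polynomial part is controlled by (B.1), and the remainder is at most $B\|f\|_{C^{2m}}Z$.

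*Step 3: part (ii).* Let $\mathbf m(\omega)$ be the vector of monomials of degree less than $m$. Define
$$
M=\int\mathbf m\mathbf m^\top d\rho_1,\qquad M_*=\int\mathbf m\mathbf m^\top d\rho_W^*,\qquad\mathbf b=\sum_j\pi_j^*c_j\mathbf m(u_j).
$$
Cauchy–Schwarz and (B.1) give
$$
\mathbf b\mathbf b^\top\preceq B\alpha M_*\preceq B\alpha(M+\alpha I).
$$
Set $\mathbf a=(M+\alpha I)^{-1}\mathbf b$ and $P=\mathbf a^\top\mathbf m$. Testing the last inequality on $\mathbf a$ gives $(\mathbf a^\top\mathbf b)^2\le B\alpha\,\mathbf a^\top\mathbf b$. Hence
$$
\int P^2d\rho_1+\alpha\|\mathbf a\|^2=\mathbf a^\top\mathbf b\le B\alpha .
$$
This proves the bounds on $P$. It also gives $\|M\mathbf a-\mathbf b\|=\alpha\|\mathbf a\|\le B\alpha$, which is the claimed estimate for polynomials of degree less than $m$.

For general $f$, apply Lemma B.1 with nodes $u_1,\dots,u_m$. The remainder vanishes at the nodes, and
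$$
\Big|\int P(f-If)\,d\rho_1\Big|\le B\|f\|_{C^m}\Big(\int P^2d\rho_1\int Z\,d\rho_1\Big)^{1/2}\le B\alpha\|f\|_{C^m}.\qquad∎
$$

## Appendix C. Global convergence

**Proof of Lemma 6.** Let $V$ be the span of the true means. If $V\subseteq\operatorname{span}W$, there is nothing to prove. Otherwise, take a unit vector $v\in(I-WW^\top)V$ and a spare direction $e$.

The path (3) lies in $\mathcal M$. At $\tau=0$ it has unit velocity $ve^\top$ and acceleration $-Wee^\top$. By (1) and stability,
$$
\frac{d^2}{d\tau^2}\Big|_{0}F(W_\tau)=\big\langle ve^\top,\operatorname{Hess}F(W)[ve^\top]\big\rangle\le\alpha^2.\tag{C.1}
$$
Smoothness of $F$ is proved in Lemma E.1.

We have $F(W_\tau)\ge\mathcal J(W_\tau,\nu(W))$, with equality at $\tau=0$. Applying (A.4) with $\rho=\pi(W)$ and $\chi=0$ gives $\widehat{\mathbb E}g_0\le\alpha^2$, where
$$
g_0=s^2\,\mathsf V_y[\omega_e]-y_e\,\mathsf E_y\omega_e .
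$$
The noise $\langle v,z\rangle$ is independent of $(\theta,y)$, so $\mathbb E[s^2\mid\theta,y]=1+\langle v,\theta\rangle^2$. Also $\langle We,\theta\rangle=0$. By (A.5) and Lemma A.3,
$$
\mathbb Eg_0=\mathbb E\big[\langle v,\theta\rangle^2\,\mathsf V_y[\omega_e]\big]\ge\frac\kappa A\,\mathbb E\langle v,\theta\rangle^2.\tag{C.2}
$$
Since $\|g_0\|_2\le A$, (A.6) gives $\mathbb E\langle v,\theta\rangle^2\le A\alpha/\kappa$. Sum over an orthonormal basis of $(I-WW^\top)V$, which has at most $m$ elements. ∎

Combining Lemma 6 with (2), (A.1) and Lemma A.2 proves Theorem 4(a).

## Appendix D. Local convergence

Let $\kappa=\alpha$ and $J=N^{C_0}$. Fix a stable $W$, and choose $e$ and $v$ as in Appendix C. Spread each weight $\nu_i(W)$ uniformly over its cell to obtain a density $\bar\nu$. Put
$$
\rho_1=(1-\kappa)\bar\nu,\qquad\rho=\rho_1+\kappa\upsilon.
$$
Mark the first part by $\iota=1$ and the second by $\iota=0$. Lemma A.2 and (A.3) give $D_W(\rho)\le B\alpha^2$.

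### D.1 Reweighting imitates a shear

**Lemma D.1.** *If $C_0$ is large enough, then $\widehat{\mathbb E}g_\chi\le A\alpha^2$ for this $\rho$ and every admissible $\chi$.*

*Proof.* For a density $\nu'$ on $\Omega$, define
$$
\mathcal J^c(W',\nu')=\widehat{\mathbb E}\,\Lambda_{(1-\kappa)\nu'+\kappa\upsilon}(W'^\top x)-\tfrac1N\mathrm{KL}(\nu'\|\upsilon).
$$
Passing to cell masses cannot increase relative entropy, and spreading uniformly within cells preserves it. By (A.3),
$$
\mathcal J^c(W',\nu')\le F(W')+2Nh,\qquad\mathcal J^c(W,\bar\nu)\ge F(W)-2Nh.\tag{D.1}
$$

Write $\chi=\iota\zeta P$ and $S_\tau(\omega)=\omega+\tau\zeta(\omega)P(\omega)e$. The function $\zeta P$ is $A$-Lipschitz on $\Omega$ and vanishes on its boundary. For $|\tau|\le1/N$, the map $S_\tau$ is therefore injective and sends $\Omega$ into itself. Changing variables gives
$$
\mathrm{KL}((S_\tau)_\#\bar\nu\|\upsilon)=\mathrm{KL}(\bar\nu\|\upsilon)-\int\log\big(1+\tau\,\partial_e(\zeta P)\big)\,d\bar\nu.
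$$
Let $\Gamma(\tau)=\mathcal J^c(W_\tau,(S_\tau)_\#\bar\nu)$. By this formula and (A.4),
$$
\Gamma''(0)\ge\widehat{\mathbb E}g_\chi-A/N.
$$

The first three $\tau$-derivatives of the exponent in (A.4) are at most $A(1+\|x\|)$. Hence $|\Gamma'''|\le N^C$. By Lemma E.1, the same bound holds for the third derivative of $F(W_\tau)$. The exponent $C$ does not depend on $C_0$.

By (D.1),
$$
\Gamma(\tau)+\Gamma(-\tau)-2\Gamma(0)\le F(W_\tau)+F(W_{-\tau})-2F(W)+8Nh.
$$
Taylor's theorem and (C.1) now give
$$
\Gamma''(0)\le\alpha^2+N^C\tau+8Nh/\tau^2.
$$
Take $\tau=N^{-C-1}$ and an integer $C_0\ge2C+6$. Since $h\le N^{1-C_0}$, the right side is at most $\alpha^2+2/N$. ∎

### D.2 Proof of Lemma 7

Let $\mathcal E$ denote any function of the form $e^{B(1+\|y\|)}$. Its fixed moments are bounded by constants $B$. On $\Omega$ we have $\varphi_y\ge1/\mathcal E$ and $\|\varphi_y\|_{C^{2m}}\le\mathcal E$.

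The true atoms have $\omega_e=0$. Applying Theorem 9(i) to $\varphi_y$, $\omega_e\varphi_y$ and $\omega_e^2\varphi_y$ therefore gives
$$
|q_\rho/q_*-1|+|q_*/q_\rho-1|+|\mathsf E_y\omega_e|+\mathsf E_y\omega_e^2\le\alpha\mathcal E.\tag{D.2}
$$

*Step 1: missed variance.* By (D.2), $\|g_0\|_2\le B\alpha$. Lemma D.1 and (A.6) then give $\mathbb Eg_0\le B\alpha^2$. Inequality (C.2) also holds for the present $\rho$, so
$$
\mathbb E\langle v,\theta\rangle^2\le B\alpha.\tag{D.3}
$$

*Step 2: choice of the shear.* Set
$$
r(y)=\mathbb E[\langle v,\theta\rangle\mid y]=\mathbb E[s\mid y],\qquad\Delta=\|r\|_2.
$$
We have $|r|\le R$. Because $e$ is spare, $y_e$ is standard normal and independent of $r(y)$.

Since $\zeta(u_j)\ge(3/4)^k$, inequality (D.3) allows us to apply Theorem 9(ii) with $c_j=\langle v,\mu_j^*\rangle/\zeta(u_j)$. Let $P$ be the resulting polynomial. Choose $c=c(m,R)\in(0,1]$ so that $\chi=c\,\iota\zeta P$ is admissible. Taking $f=\zeta\varphi_y$ in Theorem 9(ii) and using (D.2), we obtain
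$$
|\mathsf E_y\chi-c\,r(y)|\le\alpha\mathcal E,\qquad\mathsf E_y\chi^2\le\alpha\mathcal E.\tag{D.4}
$$

*Step 3: curvature.* Expand $g_\chi=g_0+T_1+T_2-T_3$, where
$$
\begin{aligned}
T_1&=2s\big(\mathsf E_y\chi+\mathsf{Cov}_y[\omega_e,\chi(y_e-\omega_e)]\big),\\
T_2&=\mathsf E_y\big[\chi^2((y_e-\omega_e)^2-1)\big],\\
T_3&=\big(\mathsf E_y[\chi(y_e-\omega_e)]\big)^2 .
\end{aligned}
$$

By Cauchy–Schwarz, (D.2) and (D.4), the covariance in $T_1$ has absolute value at most $\alpha\mathcal E$. Conditioning on $y$ gives
$$
\mathbb ET_1\ge2c\Delta^2-B\alpha\Delta,\qquad\|T_1\|_2\le B(\Delta+\alpha).
$$

We have $|T_2|\le\alpha\mathcal E$. Moreover, $T_2$ has mean zero under $q_\rho$, because $y-\omega$ is standard normal given $(\omega,\iota)$ under the model. Hence
$$
|\mathbb ET_2|=\big|\mathbb E[T_2(1-q_\rho/q_*)]\big|\le B\alpha^2,\qquad\|T_2\|_2\le B\alpha.
$$

Finally, $\mathsf E_y[\chi(y_e-\omega_e)]$ is within $\alpha\mathcal E$ of $c\,y_er(y)$. Independence of $y_e$ and $r(y)$, together with $|r|\le R$, gives
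$$
\mathbb ET_3\le(c\Delta+B\alpha)^2,\qquad\|T_3\|_2\le B(\Delta+\alpha).
$$

Now $\mathbb Eg_0\ge0$ and $2c-c^2\ge c$. Lemma D.1 and (A.6) therefore yield
$$
A\alpha^2\ge\widehat{\mathbb E}g_\chi\ge c\Delta^2-B\alpha\Delta-B\alpha^2 .
$$
Thus $\Delta\le B\alpha$. Summing $\Delta^2$ and (D.3) over an orthonormal basis of $(I-WW^\top)V$ proves the lemma. ∎

The true posterior has density at most $\mathcal E$ with respect to the true prior. Hence $\mathbb E[\|\theta_\perp\|^2\mid y]\le\alpha\mathcal E$, and (A.2) gives $\mathcal R(W)\le B\alpha^2$. With (2) and Lemma A.2, this proves Theorem 4(b).

## Appendix E. Regularity condition

The formula for $\mathcal J$ defines $F$ on all of $\mathbb R^{d\times k}$.

**Lemma E.1 (Smoothness).** *The function $F$ is convex and real-analytic. Its first three derivatives have norm at most $N^C$, with $C$ independent of the grid. If $\varepsilon_\pi\le N^{-2}$, the matrix $G$ in Algorithm 1 satisfies $\|G-\nabla F(W)\|\le N^C\sqrt{\varepsilon_\pi}$.*

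*Proof.* The function $F$ is a maximum of convex functions, so it is convex.

Fix $W_0$, with optimal weights $\nu^0$ and $\pi^0$. Put $K_{ai}(W)=\varphi_{W^\top x_a}(\omega_i)$ and $p_a^0=\sum_i\pi_i^0K_{ai}(W_0)$. For $t\in\mathbb R^N$, let
$$
f_i(W,t)=\frac1N\sum_ae^{t_a}K_{ai}(W)/p_a^0 .
$$
Insert the identity $\log(p/p^0)=\min_t(e^tp/p^0-t-1)$ into $\mathcal J$. The result is convex in $t$ and concave in $\nu$, so we may exchange the minimum and the maximum. Up to an additive constant, $F(W)=\min_t\mathcal D(W,t)$, where
$$
\mathcal D=\frac\kappa n\sum_if_i+\frac1N\log\Big(\frac1n\sum_ie^{N(1-\kappa)f_i}\Big)-\frac1N\sum_at_a .
$$

Evaluate at $(W_0,0)$. Optimality gives $\nu_i^0\propto e^{N(1-\kappa)f_i}$. It follows that
$$
\nabla_t\mathcal D=0,\qquad\nabla_t^2\mathcal D\succeq\sum_i\pi_i^0\nabla_t^2f_i=I/N.
$$
The same relation gives
$$
(1-\kappa)\max_if_i-\frac{\log n}N\le\frac1N\log\Big(\frac1n\sum_ie^{N(1-\kappa)f_i}\Big)\le\sum_i\pi_i^0f_i=1.
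$$
Therefore $\max_if_i\le4$.

Each $f_i$ is a positive combination of exponentials of linear forms in $(W,t)$ of norm at most $1+N^2$. Its first three derivatives at $(W_0,0)$ are thus at most $N^C$. Derivatives of log-sum-exp are cumulants, whose bounds do not depend on the number of terms. So the first three derivatives of $\mathcal D$ are also at most $N^C$.

The analytic implicit function theorem gives a minimizer $t(W)$ near $W_0$. Differentiating $\nabla_t\mathcal D(W,t(W))=0$ twice bounds its first two derivatives by $N^C$. Since $\nabla F(W)=\nabla_W\mathcal D(W,t(W))$, the smoothness claims follow. This formula also shows that $\nabla F(W_0)$ equals $G$ at the exact weights.

For approximate weights, put $r_a=\sum_i\pi_iK_{ai}(W_0)/p_a^0$. The optimality relation gives
$$
N\big(F(W_0)-\mathcal J(W_0,\nu)\big)=\sum_a(r_a-1-\log r_a)+\mathrm{KL}(\nu\|\nu^0).
$$
Hence $|r_a-1|$ and $\|\nu-\nu^0\|_1$ are at most $C\sqrt{N\varepsilon_\pi}$. Since $K_{ai}(W_0)/p_a^0\le4N$, the membership vector of $x_a$ changes by at most $|r_a-1|+4N\|\nu-\nu^0\|_1$ in $\ell_1$. This bounds the error in $G$. ∎

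**Lemma E.2 (Conditioning of the M-step).** *In the setting of Theorem 2 or 3, every singular value of $\nabla F(W)+W/\eta$ is at least $1/N$, for all $W\in\mathcal M$.*

*Proof.* Take $\rho=\pi(W)$ and any unit vector $e$. It suffices to show that
$$
e^\top W^\top(\nabla F(W)+W/\eta)e=\widehat{\mathbb E}[y_e\mathsf E_y\omega_e]+1/\eta\ge1/N.
$$
By (A.6), the empirical average has absolute value at most $A$. This settles the setting of Theorem 2, once its constant is large enough.

In the setting of Theorem 3, Lemma A.2 and Theorem 9(i) give
$$
\big|\mathsf E_y\omega_e-\mathbb E[\langle We,\theta\rangle\mid y]\big|\le\alpha\mathcal E.
$$
Put $\delta=\|\mathsf E_y\omega_e\|_2$. By (A.5) and Lemma A.3,
$$
\mathbb E[y_e\mathsf E_y\omega_e]\ge\alpha/A+\delta^2-B\alpha\delta.
$$
Truncating $y_e$ gives $\|y_e\mathsf E_y\omega_e\|_2\le B\delta\sqrt{\log N}+1/N$. By (A.6), the empirical average is at least
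$$
\alpha/A+\delta^2-B\alpha\delta-B\alpha^2\ge\alpha/A-B\alpha^2.
$$
When $\alpha$ is small enough in terms of $m$ and $R$, this is at least $\alpha^2\ge1/N$. ∎

## Appendix F. Proof of the main results

### F.1 Proof of Lemma 8

Let $\tilde F(W)=F(W)+\|W\|^2/(2\eta)$ and $\Phi(W)=\operatorname{polar}(\nabla\tilde F(W))$. On $\mathcal M$, the functions $F$ and $\tilde F$ differ by a constant. By Appendix E, we can choose $\beta=N^C\ge N$ that bounds the first three derivatives of $\tilde F$ near $\mathcal M$. On $\mathcal M$, the singular values of $\nabla\tilde F$ lie in $[1/\beta,\beta]$.

Set $T_0=N^2\beta$, which fixes $C_1$. Write $O_N(u)$ for a quantity bounded by $N^Cu$, with $C$ independent of $C_2$. We choose $C_2$ large enough to absorb the finitely many such factors below.

*Step 1: ascent.* The first two derivatives of $\Phi$ are $O_N(1)$ within distance $1/(2\beta^2)$ of $\mathcal M$. By Lemma E.1, the computed iterate is $W^+=\Phi(W)+O_N(\sigma^2)$.

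Write $\nabla\tilde F(W)=\Phi(W)P$, with $P$ symmetric and $P\succeq I/\beta$. Let $U=\Phi(W)-W$. Convexity and orthonormality give
$$
F(\Phi(W))-F(W)\ge\langle\Phi(W)P,U\rangle=\tfrac12\operatorname{tr}(PU^\top U)\ge\frac{\|U\|^2}{2\beta}.\tag{F.1}
$$
Since $WP$ is normal to $\mathcal M$ at $W$,
$$
\|\Pi_W\nabla F(W)\|=\|\Pi_W(UP)\|\le\beta\|U\|.\tag{F.2}
$$
In particular, each computed step increases $F$ by at least $\|W^+-W\|^2/(4\beta)-O_N(\sigma^2)$.

Consider one period of $T_0$ steps, starting at $\bar W$ just before a perturbation. Put $\delta=\|\Phi(\bar W)-\bar W\|$ and $r=\sigma^{3/4}$. The perturbed frame is $\bar W+\sigma\Pi_{\bar W}\Xi+O_N(\sigma^2)$. By (F.2), the perturbation lowers $F$ by at most $O_N(\delta\sigma+\sigma^2)$.

*Step 2: the case $\delta>r$.* The first step has length at least $\delta-O_N(\sigma)\ge\delta/2$. The net gain over the period is therefore at least $\delta^2/(32\beta)\ge\sigma^{8/5}$.

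*Step 3: the case $\delta\le r$.* The period loses at most $O_N(\sigma^{7/4})\le\sigma^{17/10}$. Suppose that $\bar W$ is not stable. We show that the period gains $\sigma^{8/5}$ with probability at least $1/4$.

Let $P$ be the factor from Step 1 at $\bar W$. On the tangent space at $\bar W$, define
$$
\mathcal H=\operatorname{Hess}F(\bar W),\qquad\mathcal P[H]=\Pi_{\bar W}(HP).
$$
The operator $\mathcal P$ is self-adjoint, with spectrum in $[1/\beta,\beta]$. Differentiating the polar decomposition shows that the derivative of $\operatorname{polar}$ at $\bar WP$ is $\mathcal P^{-1}\Pi_{\bar W}$. Since $\|\nabla\tilde F(\bar W)-\bar WP\|\le\beta\delta$, formula (1) gives
$$
D\Phi(\bar W)=I+\mathcal P^{-1}\mathcal H+O_N(\delta)\tag{F.3}
$$
on the tangent space.

The top eigenvalue of $\mathcal H$ exceeds $\alpha^2\ge1/N$. Hence $\mathcal P^{-1}\mathcal H$ has a real eigenvalue $\lambda\ge1/(N\beta)$. Let $E$ be a corresponding unit left eigenvector, and set
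$$
\xi(W)=\langle E,W-\bar W\rangle+\lambda^{-1}\langle E,\Phi(\bar W)-\bar W\rangle .
$$
For $W\in\mathcal M$ with $\|W-\bar W\|\le r$, the normal part of $W-\bar W$ is $O(r^2)$. Taylor's theorem and (F.3) then give
$$
\xi(W^+)=(1+\lambda)\xi(W)+O_N(\sigma^{3/2}),\qquad|\xi(W)|\le1.
$$

Just after the perturbation, $\xi$ equals a fixed number plus $\sigma\langle E,\Xi\rangle+O_N(\sigma^2)$. The variable $\langle E,\Xi\rangle$ is symmetric. Since $dk\le N^2$, its absolute value is at least $1/(2N)$ with probability at least $1/2$. So $|\xi|\ge\sigma/(4N)$ with probability at least $1/4$.

On that event, $|\xi|$ grows by a factor of at least $1+\lambda/2$ per step while the iterates stay within distance $r$ of $\bar W$. Because $(1+\lambda/2)^{T_0}\ge e^{N/4}>4N/\sigma$, they must leave this ball during the period. Their path has length at least $r/2$. By Step 1 and Cauchy–Schwarz, the net gain is at least
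$$
\frac{r^2}{16\beta T_0}-O_N(\sigma^{7/4})\ge\sigma^{8/5}.
$$

*Step 4: counting periods.* There are $K=\sigma^{-2}$ periods. Call a period successful if it starts at a stable frame or gains at least $\sigma^{8/5}$. Given the past, each period is successful with probability at least $1/4$. By the Azuma–Hoeffding inequality, at least $K/8$ periods are successful, except with probability $e^{-K/32}\le1/N$.

If none of the periods started at a stable frame, the total gain would be at least $K(\sigma^{8/5}/8-\sigma^{17/10})$. For large $C_2$ this exceeds the oscillation of $F$ on $\mathcal M$, which is $O_N(1)$. So some period starts at a stable frame. ∎

### F.2 Proof of Theorems 2 and 3

With probability at least $1-2/N$, both Lemma A.1 and Lemma 8 apply. Let $\bar W$ be the stable frame given by Lemma 8. The iterate just after its perturbation is a candidate for the output. Hence the output $(W,\nu)$ satisfies $\mathcal J(W,\nu)\ge F(\bar W)-1/N$.

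The entropy penalty lies in $[0,(\log n)/N]$. Applying (A.7) to both mixtures gives
$$
\mathcal L(W,\pi)\le3\mathcal L(\bar W,\pi(\bar W))+A\alpha^2.
$$
Theorem 4(b) now gives Theorem 3.

For Theorem 2, each of $\kappa$, $1/J$, $\alpha/\kappa$ and $\alpha^2$ is at most $\varepsilon/A$, where $A$ is the constant in its statement. Choose this constant sufficiently large relative to the preceding ones and apply Theorem 4(a). ∎

### F.3 Proof of Corollary 5

For $\eta\le N^{-C}$, the map $\Phi(W)=\operatorname{polar}(W+\eta\nabla F(W))$ satisfies $D\Phi[H]=H+O_N(\eta)\|H\|$ for tangent $H$. Its derivative is therefore invertible everywhere on $\mathcal M$. Inequalities (F.1) and (F.2) hold with a constant $\beta$ depending on $\eta$.

The values $F(W_t)$ increase to a limit $F_\infty$. Since $F$ is analytic and $\mathcal M$ is compact, the Łojasiewicz inequality gives
$$
(F_\infty-F(W_t))^\vartheta\le c\,\|\Pi_{W_t}\nabla F(W_t)\|
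$$
for some $c>0$, some $\vartheta\in(0,1)$ and all large $t$. As in Absil et al. (2005), combining this with (F.1) and (F.2) bounds $\|W_{t+1}-W_t\|$ by a constant times the decrement of $(F_\infty-F(W_t))^{1-\vartheta}$. The trajectory thus has finite length and converges to a fixed point.

We now use Theorem 2 of Lee et al. (2019). It states that, for a $C^1$ self-map of a manifold with everywhere invertible derivative, the initial points that converge to a fixed point having an eigenvalue of modulus greater than one form a null set.

By (F.3) with $\delta=0$, every fixed point at which $\operatorname{Hess}F$ has a positive eigenvalue is of this kind. The limit is therefore stable almost surely, and Theorem 4 applies. ∎

## Appendix G. Sample complexity

**Proof of Lemma A.1.** Gaussian concentration gives $\max_a\|x_a\|\le N$, except with probability $1/(2N)$.

Each $g\in\mathcal G$ depends on $x$ through $Y=(W^\top x,W'^\top x)$ or $Y=(W^\top x,v^\top x)$. It satisfies $|g|\le A(1+\|Y\|^2)$, and $\|Y\|^2$ has sub-exponential norm at most $A$.

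*Step 1: a fixed function.* Let $g$ be any function with this envelope. Splitting at $|g|=b$, with $b=A\log N$ sufficiently large, gives
$$
\mathbb E|g|^q\le b^{q-2}\|g\|_2^2+q!\,A^qN^{-4}\qquad(q\ge2).
$$
By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$
|(\widehat{\mathbb E}-\mathbb E)g|\le A\Big((\|g\|_2+N^{-2})\sqrt{\ell/N}+\frac{\ell\log N}N\Big).\tag{G.1}
$$
This also applies to the tail function $w=(\|Y\|^2-b/2)_+$. For $b$ large enough, $\|w\|_2\le N^{-2}$.

*Step 2: a finite net.* First round $W,W',v,e$ and the coefficients of $P$ to nets of mesh $N^{-7}$. The derivatives of $g$ in these parameters are at most $A(1+\|x\|)^3$. On $\{\|x\|\le N\}$, the rounding error is therefore at most $N^{-2}$. These nets have log-cardinality at most $Ad\log N$.

Next cover the mixing measures by moment matching, as in Ghosal and van der Vaart (2001). Group the marked measures by rounding, to precision $2^{-L}$, the moments
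$$
\int\iota^j(\omega/2R)^\gamma\,d\rho,\qquad j\in\{0,1\},\quad|\gamma|\le L.
$$
Keep one measure from each group.

For $\|Y\|^2\le b$, the integrals defining $g$ have integrands equal to $\varphi_y$ times a polynomial of degree $O(k)$. Their Taylor coefficients $c_\gamma$ in the variable $\omega/2R$ satisfy $\sum_\gamma|c_\gamma|2^{|\gamma|}\le e^{A\sqrt b}$. Within a group, these integrals thus differ by at most $C2^{-L}e^{A\sqrt b}$. The normalizing integrals are at least $e^{-A\sqrt b}$.

Taking $L=A\log N$ sufficiently large makes the change in $g$ at most $N^{-2}$. The logarithm of the number of groups is at most $A\log^{k+1}N$. For $\|Y\|^2>b$, the envelope bounds the change in $g$ by $Aw$.

We obtain a finite subset of $\mathcal G$ with log-cardinality at most $A(d+\log^kN)\log N$. Every $g\in\mathcal G$ has a representative $g'$ in it, with tail function $w'$, such that
$$
|g-g'|\le2N^{-2}+Aw'\qquad\text{on }\{\|x\|\le N\}.
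$$
The envelope and Gaussian tails control the complement of this set, so $\|g-g'\|_2\le AN^{-2}$.

*Step 3: union bound.* Apply (G.1) to all representatives and their tail functions, with $\ell=A(d+\log^kN)\log N$. For large $A$, the total failure probability is at most $1/(2N)$. Since $\ell/N=A\alpha^2/\log N$, inequality (A.6) holds on the net and $\widehat{\mathbb E}w'\le A\alpha^2$. Step 2 extends (A.6) to all of $\mathcal G$.

*Step 4: likelihood ratios.* Both ratios in (A.7) belong to $\mathcal G$, because $p_*=p_{W_*,\rho^*_{W_*}}$ for any frame $W_*$ whose span contains the true means. Both satisfy $\mathbb Ee^{-g}=1$. The scalar inequality
$$
g^2\le(2+|g|)(e^{-g}-1+g),
$$
used on $\{|g|\le b\}$, gives $\|g\|_2^2\le A(\log N)\,\mathbb Eg+N^{-2}$. Substituting into (A.6) yields
$$
|(\widehat{\mathbb E}-\mathbb E)g|\le A\alpha\sqrt{\mathbb Eg}+A\alpha^2\le\tfrac12\mathbb Eg+A\alpha^2.\qquad∎
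$$
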